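# A counting proof of the compression theorem for Markov decision processes with decision independent states

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mészáros and Telek showed that a continuous time Markov decision process (MDP) whose decisions are confined to a finite set of states can be compressed to that set without changing its optimal stationary policies for the mean reward rate. We give a short proof in their setting: a countable state space, and a chain that is irreducible and positive recurrent under every policy. Rates and rewards may be unbounded.

The proof counts the jumps into and out of a state. This count yields a stochastic matrix that maps the stationary vector of the compressed model to that of the original, and the rewards of the original to those of the compressed model. No transform, matrix inverse, censored chain or renewal limit theorem is needed.

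**Keywords:** Markov decision process, state space reduction, occupation time, balance equation.

## 1 Introduction

MDPs that describe queueing systems often have infinitely many states, although the controller has a choice in only a few of them. It is then natural to eliminate the other states before optimizing. The main theorem of Mészáros and Telek [6, Theorem 2] does this exactly. Each state with a decision is given a new holding rate, new jump probabilities and a new reward rate, and the resulting finite MDP has the same optimal policies. Their proof first derives matrix formulas for these parameters, using Laplace transforms and three first-step decompositions. It then compares the stationary equations of the compressed chain with those of the censored chain.

Related reductions were known earlier. Cao et al. [3] introduced time aggregation, in which the process is observed only on a subset of its states. Arruda and Fragoso [2] used it to transform a finite ergodic MDP into one on its controllable states. Leizarowitz and Shwartz [5] embed a countable discrete time MDP into a finite one with two states for each retained state, and compare the costs and lengths of regeneration cycles. Rescaling by mean holding times goes back to Schweitzer [12].

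The shortest route from this literature to the theorem of [6] that we know is to regard both models as semi-Markov decision processes. Both mean reward rates then equal the same ratio of mean reward to mean time, weighted by the stationary vector of the embedded chain (see e.g. [10, Section 11.4]). In that argument the work lies in the ratio theorem, whose usual proof needs a law of large numbers over cycles and an estimate for the last, incomplete cycle.

In this work we prove the theorem directly from the definition of the compressed model. Let $Q,r$ be the original generator and reward vector, and $Q',r'$ the compressed ones. We exhibit a stochastic matrix $\Lambda$ such that

$$\Lambda Q=\begin{pmatrix}Q'&0\end{pmatrix},\qquad \Lambda r=r'.$$

If $\alpha'$ is stationary for $Q'$, then $\alpha'\Lambda$ is stationary for $Q$ and earns the same reward, which proves the theorem. The second identity holds by definition. The first says that entrances to a state and exits from it alternate. The stationary vector of the embedded chain and the ratio formula never appear.

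The ingredients are classical. The balance identity for occupation times up to a stopping time is treated by Pitman [9], Aldous and Fill [1, Section 2.2] and, in continuous time, Kuntz [4]; we prove the case we need. The relation $\alpha=\alpha'\Lambda$ is a rescaled form of the Kac-type formula that builds a stationary distribution from excursions [7, Chapter 10]. Linking two generators by a stochastic matrix is in the spirit of Rogers and Pitman [11], although our relation differs from theirs. Our contribution is the observation that the balance identity, divided row by row by the mean duration, already has the compressed generator on its right-hand side.

Section 2 shows the matrix $\Lambda$ in an example. Section 3 fixes the assumptions, and Section 4 defines the parameters of the compression. The theorem is proved in Section 5. Section 6, which that proof does not use, recovers the matrix formulas of [6].

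## 2 A motivating example

Consider a single server queue with arrival rate $\lambda$. With one customer present, decision $a$ selects a service rate $\mu_a>0$. With more customers the service rate is a fixed $\mu>\lambda$. We keep the states $0$ and $1$, and write $\eta=\lambda/\mu$.

An idle period is spent entirely in state $0$. A busy period spends mean time $\eta^{k-1}/\mu_a$ in state $k\ge1$, so its mean length is $1/((1-\eta)\mu_a)$. Normalizing these two rows of occupation times gives

$$\Lambda=\begin{pmatrix}1&0&0&0&\cdots\\ 0&1-\eta&(1-\eta)\eta&(1-\eta)\eta^2&\cdots\end{pmatrix}.$$

Multiplying by the generator of the queue, we find

$$\Lambda Q(a)=\begin{pmatrix}-\lambda&\lambda&0&0&\cdots\\ (1-\eta)\mu_a&-(1-\eta)\mu_a&0&0&\cdots\end{pmatrix}.$$

The columns of the eliminated states vanish. What remains is the two-state generator whose mean holding times are the mean idle and busy periods. We will see that this cancellation does not depend on the structure of the queue.

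## 3 Theoretical background

### 3.1 Markov decision processes

An MDP $(S,A,Q(a),C(a))$ consists of a countable state space $S$, a set of decisions $A$, generators $Q(a)$ with finite entries and zero row sums, and diagonal reward rate matrices $C(a)$. A policy is a map $\pi:S\to A$. Row $i$ of $Q(\pi)$ and of $C(\pi)$ is row $i$ of $Q(\pi(i))$ and of $C(\pi(i))$, respectively.

For a fixed policy, $X(t)$ is the right-continuous chain with generator $Q(\pi)$, and $\Pr_i$, $\mathrm E_i$ refer to $X(0)=i$. We write $q_k=-Q_{kk}(\pi)$ and $r(\pi)=C(\pi)\mathbf 1$, where $\mathbf 1$ is a column of ones. In [6] the reward rates are positive. We take them to be non-negative and allow mean rewards to be infinite, with $0\cdot\infty=0$.

A stationary vector of a generator $Q$ is a probability vector $\alpha$ with $\alpha Q=0$. As in [6, equation (1)], a policy is optimal if it maximizes the mean reward rate

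$$g(\pi)=\alpha(\pi)r(\pi),\tag{1}$$

where $\alpha(\pi)$ is the stationary vector of $Q(\pi)$.

Besides the strong Markov property, we use only the textbook facts that make (1) meaningful. Every finite generator has a stationary vector. An irreducible chain with at least two states is positive recurrent if and only if it is non-explosive and has a stationary vector. In that case the mean return times $m_j$ are finite and the stationary vector is unique, with $\alpha_j=1/(q_jm_j)$ [8, Theorem 3.5.3].

### 3.2 Partitioned MDPs

Let $S$ be the disjoint union of a finite set $S_U$ and a set $S_D$ on which decisions have no effect:

$$Q(\pi)=\begin{pmatrix}Q_U(\pi)&Q_{UD}(\pi)\\ Q_{DU}&Q_D\end{pmatrix},\qquad C(\pi)=\begin{pmatrix}C_U(\pi)&0\\0&C_D\end{pmatrix}.\tag{2}$$

We identify a policy with its restriction to $S_U$.

We assume that $Q(\pi)$ is irreducible and positive recurrent for every $\pi$. This is the setting of [6, Theorem 2]. There the chain is irreducible, has a stationary vector, and always returns from $S_D$ to the finite set $S_U$, which excludes explosion. We also take $|S_U|\ge2$, since otherwise the parameters of [6] are undefined. The case $|S_U|=1$ is treated at the end of Section 5.

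## 4 Parameters of the compression

For $i\in S_U$ let $\rho_i=\min\{t:X(t)\in S_U\setminus\{i\}\}$. The parameters introduced in [6, equations (9)–(11)] are

$$P_{ij}(\pi)=\Pr\nolimits_i(X(\rho_i)=j),\qquad \tau_i(\pi)=\mathrm E_i\rho_i,\qquad c_i(\pi)=\mathrm E_i\int_0^{\rho_i}r_{X(t)}(\pi)\,dt,\tag{3}$$

for $i,j\in S_U$.

We have $0<\tau_i(\pi)<\infty$. The lower bound holds because $\tau_i(\pi)\ge1/q_i$. For the upper bound, take $j\in S_U\setminus\{i\}$. The chain started at $j$ visits $i$ before returning to $j$ with some probability $p>0$, so $p\,\tau_i(\pi)\le m_j<\infty$. In particular, $P(\pi)$ is a stochastic matrix with zero diagonal.

Started at $i$, the chain stays in $\{i\}\cup S_D$ before $\rho_i$. By (2), the quantities in (3) therefore depend on $\pi$ only through $\pi(i)$. It follows that

$$Q'_{ij}(\pi)=\frac{P_{ij}(\pi)-\delta_{ij}}{\tau_i(\pi)},\qquad C'_{ij}(\pi)=\delta_{ij}\,\frac{c_i(\pi)}{\tau_i(\pi)}\qquad(i,j\in S_U)\tag{4}$$

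define an MDP with state space $S_U$ and decision set $A$. This is the compressed MDP of [6]. We write $r'(\pi)=C'(\pi)\mathbf 1$.

## 5 Compression of partitioned MDPs

**Theorem 1** (Mészáros and Telek [6, Theorem 2]). *Consider an MDP with countable state space and non-negative rewards, partitioned as in (2) with $2\le|S_U|<\infty$. Suppose that $Q(\pi)$ is irreducible and positive recurrent for every policy $\pi$. Then each $Q'(\pi)$ has a unique stationary vector $\alpha'(\pi)$, and*

$$\alpha'(\pi)r'(\pi)=\alpha(\pi)r(\pi).$$

*Consequently, the original MDP and the compressed MDP (4) have the same optimal policies.*

**Remark.** *Compressed state $i$ stands for the whole passage from $i$ to $S_U\setminus\{i\}$. Row $i$ of the matrix $\Lambda$ below records how the mean duration of this passage is shared among the original states.*

*Proof.* Fix $\pi$ and omit it from the notation. For $i\in S_U$ and $k\in S$ let

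$$T_{ik}=\mathrm E_i\int_0^{\rho_i}I_{\{X(t)=k\}}\,dt,\qquad \Lambda_{ik}=\frac{T_{ik}}{\tau_i}.$$

By (3) we have $T\mathbf 1=\tau$ and $Tr=c$, that is,

$$\Lambda\mathbf 1=\mathbf 1,\qquad \Lambda r=r'.\tag{5}$$

Start the chain at $i$. For $k\ne\ell$ let $N_{k\ell}$ be the number of jumps from $k$ to $\ell$ in $(0,\rho_i]$, and let $v_k$ be the mean number of visits to $k$ that begin before $\rho_i$. Whether a visit is one of these is known when it begins, and each of them ends by time $\rho_i$, because $\rho_i$ is a jump time. By the strong Markov property, each has mean length $1/q_k$ and ends with a jump to $\ell$ with probability $Q_{k\ell}/q_k$. Hence $T_{ik}=v_k/q_k$ and

$$\mathrm E_iN_{k\ell}=v_kQ_{k\ell}/q_k=T_{ik}Q_{k\ell}.\tag{6}$$

Entrances to a state $j\in S$ and exits from it alternate, so

$$\delta_{ij}+\sum_{k\ne j}N_{kj}=\sum_{\ell\ne j}N_{j\ell}+I_{\{X(\rho_i)=j\}}.$$

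Taking expectations with (6), and putting $P_{ij}=0$ for $j\in S_D$, we get

$$\delta_{ij}+\sum_{k\ne j}T_{ik}Q_{kj}=T_{ij}q_j+P_{ij}.$$

The right-hand side is finite because $T_{ij}\le\tau_i$. Thus $\sum_kT_{ik}Q_{kj}$ converges absolutely to $P_{ij}-\delta_{ij}$. Dividing by $\tau_i$ gives

$$\Lambda Q=\begin{pmatrix}Q'&0\end{pmatrix}.\tag{7}$$

Let $\alpha'$ be any stationary vector of the finite generator $Q'$. The vector $\alpha'\Lambda$ is a finite mixture of the rows of $\Lambda$. It is a probability vector by (5), and $\alpha'\Lambda Q=0$ by (7). Hence $\alpha'\Lambda=\alpha$, and

$$\alpha r=\alpha'\Lambda r=\alpha'r'.$$

Finally, for $i\in S_U$ the only non-zero entry in column $i$ of $\Lambda$ is $\Lambda_{ii}>0$. So $\alpha'_i=\alpha_i/\Lambda_{ii}$, and $\alpha'$ is unique. ∎

The same proof covers two cases left out of the statement.

- *Rewards of both signs.* The matrix $\Lambda$ does not depend on the rewards, and every $\alpha'_i$ is positive. Applying the result to the positive and negative parts of $r$ gives $\alpha r=\alpha'r'$ whenever at least one of these parts has finite mean under $\alpha$.
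- *A single state with decisions.* If $S_U=\{i\}$, let $\rho_i$ be the first return time to $i$. Then $P=(1)$, $\tau_i=m_i$ and $Q'=(0)$ in (3) and (4), and the proof is unchanged.

## 6 Calculation of the parameters

The proof above needs no formula for $P$, $\tau$ or $c$. Formulas are needed for computation, however, and those of [6] follow from (6) and (7).

We again omit $\pi$. For $\ell,k\in S_D$ let $W_{\ell k}$ be the mean time spent in $k$ before leaving $S_D$, starting from $\ell$. This matrix is denoted by $(-Q_D)^{-1}$ in [6]. Put $Q_c=Q_U+Q_{UD}WQ_{DU}$.

**Theorem 2** (cf. [6, Theorem 1]). *Under the assumptions of Theorem 1, the diagonal entries of $Q_c$ are negative. If $D$ is the diagonal matrix with $D_{ii}=-1/(Q_c)_{ii}$, then*

$$P=I+DQ_c,\qquad \tau=D(\mathbf 1+Q_{UD}W\mathbf 1),\qquad c=D(C_U\mathbf 1+Q_{UD}WC_D\mathbf 1).\tag{8}$$

*Proof.* Start the chain at $i\in S_U$. Every sojourn in $S_D$ before $\rho_i$ begins with a jump from $i$ and ends by time $\rho_i$. By (6), the mean number of these sojourns that begin in $\ell$ is $T_{ii}Q_{i\ell}$. The strong Markov property gives $T_{ik}=T_{ii}(Q_{UD}W)_{ik}$ for $k\in S_D$. With $\Delta$ the diagonal matrix of the $T_{ii}$, we therefore have

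$$T=\Delta\begin{pmatrix}I&Q_{UD}W\end{pmatrix}.$$

The columns of (7) indexed by $S_U$ now give $\Delta Q_c=P-I$; the infinite sums regrouped here have non-negative terms. Since $P_{ii}=0$, the diagonal reads $T_{ii}(Q_c)_{ii}=-1$. Hence $(Q_c)_{ii}<0$ and $\Delta=D$, which proves the first formula. The other two are $\tau=T\mathbf 1$ and $c=Tr$. ∎

In [6, equations (13), (14)] the vectors $W\mathbf 1$ and $WC_D\mathbf 1$ appear as $W^2Q_{DU}\mathbf 1$ and $WC_DWQ_{DU}\mathbf 1$. The two forms agree because $WQ_{DU}\mathbf 1=\mathbf 1$. Indeed, the argument for (6) shows that $(WQ_{DU}\mathbf 1)_\ell$ is the mean number of jumps from $S_D$ to $S_U$ up to and including the first exit from $S_D$, and this number is one.

## 7 Conclusions

We proved the compression theorem of Mészáros and Telek, under its original assumptions, by counting the entrances to and exits from a single state. The count gives a stochastic matrix $\Lambda$ with $\alpha=\alpha'\Lambda$ and $r'=\Lambda r$, so every policy has the same mean reward rate in the two models. The matrix formulas on which the original proof rests follow from the same identity. Their evaluation for M/G/1-type and G/M/1-type structures is a separate task, for which we refer to [6, Sections 6 and 7].
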